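# Splitting the cheap follower of a Stackelberg linear-quadratic differential game: sharp asymptotic effect of the order of play

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the leader of an open-loop linear-quadratic Stackelberg differential game, a follower with the small control weight $\varepsilon^2$ is equivalent to $N=\varepsilon^{-2}$ identical followers of unit weight who move simultaneously. Here these followers are allowed to move in an arbitrary partial order. The horizon is finite, the coefficients are smooth, and the usual condition $\det(B_{\rm v}^TD_{\rm v}B_{\rm v})\ne0$ is assumed. Uniformly over all orders, the leader's value is shown to be
$$\bar J+\tfrac{\sqrt2}{\pi}\,\kappa\,\Theta\,\varepsilon\ln(1/\varepsilon)+O(\varepsilon),$$
where $\bar J$ and $\kappa$ depend only on the data of the game, and $\Theta\in(0,1)$ only on the order. As $N\to\infty$, the maximum of $\Theta$ over orders of height at most $L$ tends to
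$$\max_{p=0,\dots,L-1}(1-2^{-p})\sqrt{1-1/(L-p)}.$$
Thus, if $\kappa\neq0$, the known $O(\varepsilon)$ estimate survives at height two and fails for some orders of height three. For followers arranged in complete tiers, the threshold is instead $\log_2\log_2N$ tiers. The sharp bound for each width is also found. Finally, when the leader shares the followers' input matrix and is equally cheap, with scalar control weights, the order can change the limit trajectory itself.

**Keywords:** Stackelberg differential game, cheap control, many followers, partial order of play, asymptotic analysis

## 1 Introduction

The subject of this paper is a finite horizon linear-quadratic Stackelberg game in which the follower's control has a small weight $\varepsilon^2$. Such cheap controls describe the limits of regulator performance and regularize singular problems [3, 4]. Hierarchical games of this kind were analysed by Glizer and Turetsky, first with a cheap leader [2] and then with a cheap follower [1]. In the latter case they show that the leader's value differs from its limit $\bar J$ by $O(\varepsilon)$ [1, Corollary 1], and they apply their results to a manufacturer and a retailer.

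A cheap follower can be read as a crowd. Take $N$ followers with the same input matrix, the same state cost and unit control weight. If they move simultaneously, the sum of their controls is exactly the best reply of one follower with weight $\varepsilon^2=1/N$. In a supply chain, however, some members commit before others. We therefore ask:

*How much can the order of play inside the crowd change the leader's value, and how deep must the hierarchy be to do so?*

We answer this for all partial orders of identical followers, in the class of time-varying games considered in [1]. The leader's value acquires the term $\frac{\sqrt2}{\pi}\kappa\Theta\varepsilon\ln(1/\varepsilon)$, which has no counterpart in [1]. The coefficient $\kappa$ is computed from the outer solution of [1]. The index $\Theta\in(0,1)$ depends only on the order, and as $N\to\infty$ it behaves as follows.

- At width at most $W$, its minimum tends to $W^{-1/2}$. In particular, $\Theta\to1$ for a single chain.
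- For complete tiers, its maximum passes from $0$ to $1$ at about $\log_2\log_2N$ tiers.
- At height at most $L$, its maximum tends to an explicit number $\theta_L$, which is positive exactly when $L\ge3$.

The last statement is the central result. Three levels with suitably incomplete observation achieve what no bounded number of complete tiers can.

Multilevel linear-quadratic games have a long history [5, 6]. Many-follower limits in which the followers play a Nash game are treated, for instance, in [7], and forest-shaped hierarchies are solved numerically in [8]. Our information structure is that of Hinnosaar [9], who proves uniqueness of equilibrium for a static pricing game on an acyclic transitive network. In [10] he compares tiered orders in static contests.

The tree used in Lemma 1 comes from noncommutative probability, where it realizes Wysoczański's mixtures of Boolean and monotone independence [11, 12]. The limit laws of [12] are determined by densities of subgraphs, so they do not change when $o(N)$ elements are deleted. The index $\Theta$ can change (Remark 2), and so those theorems do not determine it.

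Section 2 formulates and transforms the game. Section 3 proves its unique solvability, and Section 4 estimates the followers' response. The main results are in Section 5. Section 6 treats the supply chain of [1], and Section 7 concludes.

We use the following notation.

1. $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the norm of $L^2=L^2(0,t_f)$, and $H^1$ is the Sobolev space on $(0,t_f)$.
2. Integrals without an indicated measure are over $t\in[0,t_f]$.
3. In Sections 4 and 5.1, $C$ and the constants in $O(\cdot)$ depend on the data of the game, but not on $N$ or on the order.
4. The *height* of a finite partial order is the size of its largest chain. Its *width* is the size of its largest antichain.
5. An order is *tiered* if it is split into consecutive groups (tiers), with $i\prec j$ exactly when the tier of $i$ comes before that of $j$.

## 2 Problem statement

### 2.1 Initial game formulation

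Let $(P,\prec)$ be a partially ordered set of $N\ge2$ followers, and put $\varepsilon=N^{-1/2}$. The state obeys
$$\dot z=A(t)z+B_{\rm u}(t)u+B_{\rm v}v,\qquad z(0)=z_0,\qquad v=\sum_{j\in P}v_j, \tag{1}$$
where $z\in\mathbb R^n$, $u\in\mathbb R^q$, $v_j\in\mathbb R^s$, and all controls belong to $L^2$. The leader and follower $j$ minimize, respectively,
$$J_{\rm u}=\frac12\int\big(z^TD_{\rm u}z+|u|^2+\varepsilon^2v^TGv\big),\qquad J_j=\frac12\int\big(z^TD_{\rm v}z+|v_j|^2\big). \tag{2}$$
A term depending only on $u$ may be added to $J_j$ without effect. We assume throughout:

**(H1)** $A,B_{\rm u},D_{\rm u},D_{\rm v}$ are continuously differentiable on $[0,t_f]$, and $G$ is continuous. The matrices $D_{\rm u},D_{\rm v},G$ are symmetric positive semi-definite.

**(H2)** $B_{\rm v}={\rm col}(0,I_s)$ and $D_{\rm v}={\rm diag}(D_1,D_2)$, where the $s\times s$ block $D_2(t)$ is positive definite on $[0,t_f]$.

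By [1, Proposition 1], an invertible linear change of the state brings every game satisfying assumptions (A1)–(A6) of that paper to this form. The essential one among them is $\det(B_{\rm v}^TD_{\rm v}B_{\rm v})\neq0$.

The leader announces $u$ first. The relation $i\prec j$ means that $j$ also knows the function $v_i$ when choosing $v_j$. For fixed $u$, a *strategy* of $j$ is an arbitrary map $\gamma_j$ from $(v_i)_{i\prec j}$ to $L^2$.

A profile of strategies is an *equilibrium* if, for every $j$ and every $(v_i)_{i\prec j}$, the control prescribed by $\gamma_j$ minimizes $J_j$. In this minimization, all followers other than $j$ and its predecessors use their strategies.

Let $J_P(u)$ be the value of $J_{\rm u}$ under the followers' equilibrium response. The leader's value is $J^*(P)=\min_uJ_P(u)$.

### 2.2 Transformation of the game (1)–(2)

In accordance with (H2), write
$$z=\begin{pmatrix}z_1\\z_2\end{pmatrix},\quad z_0=\begin{pmatrix}z_{01}\\z_{02}\end{pmatrix},\quad A=\begin{pmatrix}A_1&A_2\\A_3&A_4\end{pmatrix},\quad B_{\rm u}=\begin{pmatrix}B_1\\B_2\end{pmatrix}.$$
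For $y\in L^2(0,t_f;\mathbb R^s)$, let $Vy$ solve $\dot\zeta=A_1\zeta+A_2y$, $\zeta(0)=0$, and put $Ey={\rm col}(Vy,y)$. Let $\mathcal H$ be this $L^2$ space with the equivalent inner product
$$[y,g]=\int(Ey)^TD_{\rm v}Eg .$$
Let $w=Tv$ solve $\dot w=A_3Vw+A_4w+v$, $w(0)=0$. The operator $T:L^2\to\mathcal H$ is compact and injective, with the dense range $\{w\in H^1:w(0)=0\}$. Put $M=TT^*$.

Let $z^u$ be the trajectory of (1) with $v=0$. Define $f^u,\mu^u\in\mathcal H$ and $\bar z^u$ by
$$[f^u,g]=\int (z^u)^TD_{\rm v}Eg,\qquad \bar z^u=z^u-Ef^u,\qquad [\mu^u,g]=\int(\bar z^u)^TD_{\rm u}Eg \tag{3}$$
for all $g\in\mathcal H$.

**Proposition 1.** *The maps $u\mapsto f^u,\bar z^u,\mu^u$ are continuous and affine from $L^2$ to $H^1$. With $y=f^u+Tv$, the solution of (1) satisfies*
$$z=\bar z^u+Ey,\qquad \int z^TD_{\rm v}z=\int(\bar z^u)^TD_{\rm v}\bar z^u+[y,y]. \tag{4}$$

*Proof.* We have $z=z^u+ETv$, and $\int(\bar z^u)^TD_{\rm v}Eg=0$ for all $g$ by (3). This gives (4).

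Let $\varphi\in H^1$, and let $w$ satisfy $[w,g]=\int\varphi^TEg$ for all $g$. Then $\|w\|\le C\|\varphi\|$, and integration by parts gives
$$D_2w=\varphi_2+A_2^T\lambda,\qquad \dot\lambda=-A_1^T\lambda-\varphi_1+D_1Vw,\qquad\lambda(t_f)=0. \tag{5}$$
Hence $\|w\|_{H^1}\le C\|\varphi\|_{H^1}$. Apply this first to $\varphi=D_{\rm v}z^u$ and then to $\varphi=D_{\rm u}\bar z^u$. ∎

The reduced functional
$$J_0(u)=\frac12\int\big((\bar z^u)^TD_{\rm u}\bar z^u+|u|^2\big)$$
is strongly convex. Denote its minimizer by $\bar u$ and its minimum by $\bar J$. Put $S=D_2^{1/2}$, $S_0=S(0)$, and
$$Q(u)=\mu^u(0)^TS_0f^u(0),\qquad \kappa=Q(\bar u). \tag{6}$$

**Remark 1.** Let $\lambda_{\rm v}$ and $\lambda_{\rm u}$ be the functions $\lambda$ in (5) that correspond to $f^u$ and $\mu^u$. For an increment $\delta u$,
$$\int(\bar z^u)^TD_{\rm u}\delta\bar z=\int(D_{\rm u}\bar z^u-D_{\rm v}E\mu^u)^T\delta\bar z=\int\lambda_{\rm u}^TB_1\delta u,$$
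so that $\bar u=-B_1^T\lambda_{\rm u}$. These relations form the zero-order outer system of [1]. In the notation used there,
$$\kappa=\bar\mu_{2,0}^T(0)\,D_{\rm v,2}^{1/2}(0)\,\big(z_{02}-\bar z_{2,0}(0)\big).$$

### 2.3 Main objectives of the paper

Our aims are:

(i) to expand $J^*(P)$ and the leader's optimal control, uniformly in $P$;

(ii) to find the extremal effect of the order for a given width, number of tiers, or height;

(iii) to determine the effect of the order when the leader's control is cheap as well.

## 3 Solvability conditions of the game

Starting from the last movers, define
$$\Psi_j=\Big(I+M\sum_{k\succ j}\Psi_k\Big)^{-1},\qquad \Psi=\Big(I+M\sum_{k\in P}\Psi_k\Big)^{-1}. \tag{7}$$
All these operators are nonnegative functions of $M$, so the inverses exist.

**Proposition 2.** *For every $P$ and $u$, the followers have exactly one equilibrium. Its outcome is $y=\Psi f^u$, $v_j=-T^*\Psi_jy$. The leader has exactly one optimal control $u^*$.*

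*Proof.* Given a profile, introduce the deviations $e_j=v_j-\gamma_j((v_i)_{i\prec j})$. This change of variables is triangular and hence bijective. By transitivity, it also maps $(v_i)_{i\prec j}$ bijectively onto $(e_i)_{i\prec j}$.

Let $\pi_je$ be obtained from $e$ by setting to zero all entries except those with $i\prec j$. Then $v_j=e_j+g_j(e)$ with $g_j=g_j\circ\pi_j$, and such families $(g_j)$ correspond bijectively to profiles. Put $y(e)=f^u+T\sum_jv_j(e)$, and let $h1_j$ be the vector whose only nonzero entry is $h$, in place $j$. By (4), follower $j$ acts optimally if and only if, for every $e$, the point $h=0$ minimizes
$$\big[y(\pi_je+h1_j),\,y(\pi_je+h1_j)\big]+\|g_j(e)+h\|^2 .$$

We need one observation. For any $P'\subset P$ and any function $F$, the equation
$$w(e)+M\sum_{k\in P'}\Psi_kw(\pi_ke)=F(e)\quad\text{for all }e \tag{8}$$
has exactly one solution $w$. Indeed, $\pi_ke$ either equals $e$ or has fewer nonzero entries, and the total coefficient of $w(e)$ is a self-adjoint operator $\ge I$. So (8) is solved by induction on the number of nonzero entries.

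Consider the following statements, each required for all $e$ and $h$:
$$({\rm a}_j)\quad y(e+h1_j)=y(e)+\Psi_jTh,\qquad\qquad({\rm b}_j)\quad g_j(e)=-T^*\Psi_jy(\pi_je).$$
Under $({\rm a}_j)$, the problem of $j$ is strictly convex and quadratic, and optimality is equivalent to $({\rm b}_j)$.

Suppose that $({\rm b}_k)$ holds for all $k\succ j$. Only these $g_k$ can depend on $e_j$, and for them $\pi_k(e+h1_j)=\pi_ke+h1_j$. By (7), the function
$$w(e)=y(e+h1_j)-y(e)-\Psi_jTh$$
therefore solves (8) with $P'=\{k:k\succ j\}$ and $F=0$. Thus $w=0$, and $({\rm a}_j)$ holds.

Backward induction now shows that a profile is an equilibrium if and only if all $({\rm b}_j)$ hold. These relations lead to (8) for $w=y$, with $P'=P$ and $F(e)=f^u+T\sum_ke_k$. Conversely, the unique solution of that equation defines such a profile through $({\rm b}_j)$. Setting $e=0$ gives the outcome.

The outcome is affine in $u$. Hence $J_P$ is a continuous quadratic functional with Hessian $\ge I$, and it has a unique minimizer. ∎

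For an antichain, $\Psi=(I+\varepsilon^{-2}M)^{-1}$. This is the response of one follower with control weight $\varepsilon^2$, so the antichain gives the game of [1].

## 4 Asymptotic analysis of the followers' response

### 4.1 A scalar function of the order

For $\omega>0$, put
$$r_j(\omega)=\frac1{\omega+\sum_{k\succ j}r_k(\omega)},\qquad Y(\omega)=\omega+\sum_{j\in P}r_j(\omega). \tag{9}$$
By (7), on an eigenvector of $M$ with eigenvalue $\omega^{-2}$, the operator $\Psi_j$ acts as $\omega r_j(\omega)$ and $\Psi$ acts as $\omega/Y(\omega)$.

**Lemma 1.** *For every $P$ and $\omega>0$,*
$$N=\omega\sum_jr_j+\sum_{j\prec k}r_jr_k,\qquad Y^2\ge\omega^2+2N. \tag{10}$$
*There is a probability measure $\nu$ with finite support in $(0,\infty)$ such that, for all $\omega>0$,*
$$\frac1{Y(\omega)}=\int\frac{\omega\,d\nu(x)}{\omega^2+x^2},\qquad\int x^2d\nu(x)=N,\qquad \nu\big((0,\omega]\big)\le\sqrt2\,\varepsilon\omega. \tag{11}$$

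*Proof.* Summing $1=r_j(\omega+\sum_{k\succ j}r_k)$ over $j$ gives the identity in (10). The inequality follows from $(\sum r_j)^2\ge2\sum_{j\prec k}r_jr_k$.

Consider the tree whose vertices are the chains of $P$, rooted at the empty chain. The parent of a chain is obtained by deleting its last element. Let $H$ be the adjacency matrix. Taking Schur complements from the leaves to the root reproduces (9), so the root entry of $(\omega+{\rm i}H)^{-1}$ is $1/Y(\omega)$.

Let $\nu$ be the image under $x\mapsto|x|$ of the spectral measure of $H$ at the root. Taking real parts gives the first formula in (11). The second moment is the degree of the root, which is $N$. Finally, $\nu([0,\omega])\le2\omega/Y(\omega)\le\sqrt2\varepsilon\omega$, and this also excludes an atom at $0$. ∎

We define the index of the order and the scale on which it acts:
$$\Theta(P)=\int_0^1\frac{\sqrt{2N}}{Y\big(N^{(1-\tau)/2}\big)}\,d\tau,\qquad \ell=\frac{\sqrt2}\pi\,\varepsilon\ln\frac1\varepsilon. \tag{12}$$
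By (10), $0<\Theta<1$. The substitution $\omega=N^{(1-\tau)/2}$ and formula (11) give
$$\Theta\ell=\frac2\pi\int_1^{\sqrt N}\frac{d\omega}{\omega Y},\qquad \frac2\pi\int_1^\infty\frac{d\omega}{\omega Y}=\int\frac{2\arctan x}{\pi x}\,d\nu(x). \tag{13}$$
Since $Y\ge\omega$, the second quantity exceeds the first by at most $\varepsilon$.

### 4.2 Estimates uniform in the order

For $f\in\mathcal H$ and $x>0$, put $y_x=(I+x^2M)^{-1}f$ and $v_x=-x^2T^*y_x$. Then $y_x=f+Tv_x$, and this pair attains the minimum in
$$[f,y_x]=\min\big\{[y,y]+x^{-2}\|v\|^2:\ y=f+Tv\big\}. \tag{14}$$

**Lemma 2.** *If $\|f\|_{H^1},\|g\|_{H^1}\le1$ and $x\ge1$, then*
$$\big|[g,y_x]-x^{-1}g(0)^TS_0f(0)\big|\le Cx^{-3/2}.$$

*Proof.* Both terms are symmetric bilinear forms in $f$ and $g$, so by polarization we may take $g=f$. Put $a=f(0)^TS_0f(0)$. In (14), $y$ ranges over the $H^1$ functions with $y(0)=f(0)$. The definition of $T$ gives $\|v-\dot y\|\le C(1+\|y\|)$.

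For the upper bound, take $y=\exp(-xS_0t)f(0)$. Then $\|Vy\|\le C/x$, and each of $\|Sy\|^2$ and $x^{-2}\|\dot y\|^2$ equals $a/(2x)+O(x^{-2})$. Hence $[f,y_x]\le a/x+Cx^{-3/2}$. In particular, $\|y_x\|\le Cx^{-1/2}$.

For the lower bound we use the familiar Modica–Mortola estimate. With $\chi=1-t/t_f$,
$$[f,y_x]\ge\|Sy_x\|^2+x^{-2}\|v_x\|^2\ge-\frac2x\int\chi\, y_x^TSv_x\ge-\frac2x\int\chi\, y_x^TS\dot y_x-Cx^{-3/2}.$$
Integration by parts gives
$$-2\int\chi\, y_x^TS\dot y_x=a+\int y_x^T(\chi S)'y_x=a+O(1/x),$$
which completes the proof. ∎

**Lemma 3.** *Let $\|f\|_{H^1},\|g\|_{H^1}\le1$. Put $y=\Psi f$, and let $v$ be the control with $y=f+Tv$. Then*
$$[y,y]+\varepsilon^2\|v\|^2\le C\varepsilon,\qquad \big|[g,y]-\Theta\ell\,g(0)^TS_0f(0)\big|\le C\varepsilon .$$

*Proof.* By (10), $\Psi^2\le(I+2NM)^{-1}$. Lemma 2 with $x=\sqrt{2N}$ then gives $[y,y]\le C\varepsilon$.

By (11), $y=\int y_x\,d\nu$. Since $T$ is injective, also $v=\int v_x\,d\nu$. For every $x>0$ we have $\|v_x\|^2\le x^2[f,y_x]\le Cx$: use Lemma 2 if $x\ge1$, and $[f,y_x]\le[f,f]$ otherwise. Thus
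$$\|v\|^2\le C\int x\,d\nu\le C\sqrt N.$$

In the same way, for every $x>0$,
$$\Big|[g,y_x]-\frac{2\arctan x}{\pi x}\,g(0)^TS_0f(0)\Big|\le C\min(1,x^{-3/2}).$$
Integrate this against $\nu$, and use (13) together with
$$\int\min(1,x^{-3/2})\,d\nu=\frac32\int_1^\infty\nu\big((0,\omega]\big)\,\omega^{-5/2}d\omega\le3\sqrt2\,\varepsilon .$$
This gives the second inequality. ∎

## 5 Main results

### 5.1 Asymptotic approximation of the leader's value and control

Put $u_1=-(\nabla^2J_0)^{-1}\nabla Q(\bar u)$. This function is independent of $N$ and $P$.

**Theorem 1.** *Let (H1)–(H2) hold. For every $N\ge2$ and every order $P$ of $N$ followers,*
$$\big|J^*(P)-\bar J-\kappa\,\Theta(P)\,\ell\big|\le C\varepsilon,\qquad\big\|u^*-\bar u-\Theta(P)\,\ell\,u_1\big\|\le C\varepsilon .$$
*A leader who does not know the order and plays $\bar u$ loses at most $C(\varepsilon+\Theta(P)\ell)^2$.*

*Proof.* Put $\eta=\Theta\ell$, so that $\eta^2\le C\varepsilon$. By (3), (4) and Proposition 2, with $y=\Psi f^u$,
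$$J_P(u)=J_0(u)+[\mu^u,y]+\frac12\int\big((Ey)^TD_{\rm u}Ey+\varepsilon^2v^TGv\big).$$
Proposition 1 and Lemma 3 give
$$J_P=J_0+\eta Q+\Delta,\qquad|\Delta(u)|\le C\varepsilon(1+\|u\|^2). \tag{15}$$
The functional $\Delta$ is a polynomial of degree at most two, bounded by $C\varepsilon$ on the unit ball. Its homogeneous parts obey the same kind of bound, so $\|\nabla\Delta(u)\|\le C\varepsilon(1+\|u\|)$.

Since $\nabla^2J_P\ge I$ and $\nabla J_0(\bar u)=0$,
$$0\le J_P(\bar u)-J^*(P)\le\tfrac12\|\nabla J_P(\bar u)\|^2\le C(\eta+\varepsilon)^2 .$$
Together with (15) at $u=\bar u$, this proves the first and last assertions.

By the choice of $u_1$, $\|\nabla J_P(\bar u+\eta u_1)\|\le C(\eta^2+\varepsilon)$. The second assertion follows because $\|u-u^*\|\le\|\nabla J_P(u)\|$ for every $u$. ∎

### 5.2 Orders of bounded width and tiered orders

For $N\ge W$, let $P_{N,W}$ consist of $W$ mutually incomparable chains whose sizes differ by at most one. We shall use that, for $\omega=N^{(1-\tau)/2}$,
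$$\int_0^1\varepsilon\omega\,d\tau\le\frac2{\ln N}. \tag{16}$$

**Theorem 2.** *Every order of width at most $W$ satisfies*
$$\Theta\ge W^{-1/2}-6\sqrt W/\ln N.$$
*Moreover, $\Theta(P_{N,W})\le W^{-1/2}+6\sqrt W/\ln N$.*

*Proof.* By Dilworth's theorem [13], an order of width at most $W$ can be partitioned into at most $W$ chains. Put $R=\sum_jr_j$. In the identity (10), keep only the pairs that lie in the same chain. The Cauchy–Schwarz inequality and $r_j\le1/\omega$ give $2N\ge R^2/W-R/\omega$. Hence
$$Y\le\sqrt{2WN}+\omega+W/\omega. \tag{17}$$
For $P_{N,W}$, apply the inequality in (10) to each chain separately. This gives
$$Y\ge W\sqrt{2\lfloor N/W\rfloor}-W\omega\ge\sqrt{2WN}-W(\omega+2). \tag{18}$$
Now $Y\ge\sqrt{2N}$, and
$$\frac{\sqrt{2N}}Y-\frac1{\sqrt W}=\frac{\sqrt{2WN}-Y}{\sqrt W\,Y}.$$
For $\omega\ge1$, this is at least $-3\sqrt W\varepsilon\omega$ under (17), and at most $3\sqrt W\varepsilon\omega$ under (18). It remains to apply (16). ∎

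The *level* of $j$ is the size of the longest chain that starts at $j$, so the last movers have level $1$. Let $N_k$ be the number of followers of level at most $k$. Let $Y_k$ be $\omega$ plus the sum of $r_j$ over these followers. In particular, $N_0=0$ and $Y_0=\omega$.

If $j$ has level $k$, all its successors have lower levels, and therefore $1/Y_{k-1}\le r_j\le1/\omega$. Consequently,
$$N_k-N_{k-1}\le Y_{k-1}(Y_k-Y_{k-1}), \tag{19}$$
$$N_k/Y_{k-1}\le Y_k-\omega\le N_k/\omega. \tag{20}$$
For tiered orders, (19) is an equality.

**Theorem 3.**

*(i) An order with $L$ tiers satisfies $\Theta\le2^L\pi/\ln N$.*

*(ii) For every $\delta\in(0,1)$ and $N\ge2$, there is a tiered order with at most $\log_2\log_2N+4\delta^{-2}+2$ tiers and $\Theta\ge1-\delta-4/\ln N$.*

*Thus the maximum of $\Theta$ over orders with at most $\log_2\log_2N+d_N$ tiers tends to $0$ if $d_N\to-\infty$, and to $1$ if $d_N\to+\infty$.*

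*Proof.* (i) Put $n_k=N_k-N_{k-1}$. Since $Y_k=Y_{k-1}+n_k/Y_{k-1}$, the rational function $Y$ has degree at most $2^L$. Each atom $x$ of $\nu$ produces the two poles $\pm{\rm i}x$ of $1/Y$, so there are at most $2^{L-1}$ atoms. By (11), an atom at $x$ has mass at most $\sqrt2\varepsilon x$. Hence, by (13),
$$\Theta\ell\le\int x^{-1}d\nu\le2^{L-1}\sqrt2\,\varepsilon,$$
which is the claim.

(ii) Take $n_k=\lceil\delta\sqrt{N(1+N_{k-1})}\rceil$, and truncate the last tier so that the total is $N$. For $\omega\ge1$, (10) gives $Y_{k-1}^2\ge1+N_{k-1}$. Therefore $R_k:=n_k/Y_{k-1}\le\delta\sqrt N+1$, and
$$Y^2=\omega^2+2N+\sum_kR_k^2\le\omega^2+2N+(\delta\sqrt N+1)Y .$$
It follows that $Y\le\sqrt{2N}+\delta\sqrt N+2\omega$, and so $\sqrt{2N}/Y\ge1-\delta-2\varepsilon\omega$. Now (16) gives the bound on $\Theta$.

To count the tiers, put $\sigma_k=(1+N_k)/(\delta^2N)$. Then $\sigma_0\ge1/N$, $\sigma_k\le2\delta^{-2}$, and $\sigma_k\ge\sigma_{k-1}+\sqrt{\sigma_{k-1}}$ before the truncation. After $\lceil\log_2\log_2N\rceil$ steps we have $\sigma_k\ge1/2$. Each further step adds at least $1/2$, which gives the stated number of tiers. ∎

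### 5.3 Orders of bounded height

For $L\ge1$, put
$$\theta_L=\max_{p=0,\dots,L-1}\,(1-2^{-p})\sqrt{1-\frac1{L-p}} .$$
These numbers tend to $1$, and the first of them are:

| $L$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $\theta_L$ | $0$ | $0$ | $\frac1{2\sqrt2}$ | $\frac3{4\sqrt2}$ | $\frac7{8\sqrt2}$ | $\frac78\sqrt{\frac23}$ |

**Theorem 4.** *For every fixed $L$,*
$$\lim_{N\to\infty}\max\big\{\Theta(P):\ P\text{ has }N\text{ elements and height at most }L\big\}=\theta_L .$$
*Every order of height at most two satisfies $\Theta\le4\pi/\ln N$.*

*Proof.* At height at most two, $Y_1=\omega+N_1/\omega$. By (19), $Y$ is at least the corresponding function of the tiered order with the same level sizes. So the last assertion follows from Theorem 3(i). From now on $L\ge3$, and $\omega=N^{(1-\tau)/2}$.

**Step 1: the values of $\tau$ that can contribute.** Take any sequence of orders of height at most $L$ with $N\to\infty$. Pass to a subsequence on which, for $k=1,\dots,L$,
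$$N_k=N^{1-\tau_k+o(1)},\qquad 1=:\tau_0\ge\tau_1\ge\dots\ge\tau_L=0 .$$
Let $p$ be the largest integer with $\tau_{p+1}>0$. Then $-1\le p\le L-2$.

Fix $\tau\in(0,1)$ different from all the numbers $\tau_k$ and $2\tau_k$, and choose $k$ with $\tau_k<\tau<\tau_{k-1}$. Then $N_{k-1}=o(\omega^2)$. By (20), $Y_{k-1}\sim\omega$, and then
$$Y_k-\omega\sim N_k/\omega=N^{(1+\tau-2\tau_k)/2+o(1)} .$$

Suppose that $Y=O(\sqrt N)$ along a further subsequence. Then $\tau<2\tau_k$. Hence $k<L$, and $Y_k=O(N^{1/2-\delta})$ for some $\delta>0$. By (20), $N_{k+1}\le Y_kY=O(N^{1-\delta})$ along that subsequence. Thus $\tau_{k+1}>0$, which means $k\le p$.

We conclude that $\sqrt{2N}/Y\to0$ for almost every $\tau$ outside the set
$$U=\bigcup_{k=1}^p\big(\tau_k,\ \min(2\tau_k,\tau_{k-1})\big).$$
If $p\le0$, then $U$ is empty and $\Theta\to0$ by dominated convergence.

Let $p\ge1$. The $k$-th interval has length $\min(\tau_k,\tau_{k-1}-\tau_k)$. Bound this minimum by the average of its two arguments with weights $2^{k-1-p}$ and $1-2^{k-1-p}$. The result is
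$$(1-2^{k-1-p})\tau_{k-1}-(1-2^{k-p})\tau_k .$$
These bounds telescope, so $U$ has measure at most $1-2^{-p}$.

**Step 2: the size of the contribution.** The number $Y$ is the sum of the $L-p$ nonnegative numbers
$$Y_{p+1},\quad Y_{p+2}-Y_{p+1},\quad\dots,\quad Y_L-Y_{L-1}.$$
Sum (19) over $k=p+2,\dots,L$. The right-hand side becomes the sum of the pairwise products of these numbers. By the Cauchy–Schwarz inequality, as in the Motzkin–Straus bound [14],
$$N-N_{p+1}\le\frac12\Big(1-\frac1{L-p}\Big)Y^2 .$$
Since $N_{p+1}=o(N)$, we obtain $\limsup\sqrt{2N}/Y\le\sqrt{1-1/(L-p)}$ for every $\tau$. The integrand in (12) is at most $1$, so Step 1 and the reverse Fatou lemma give $\limsup\Theta\le\theta_L$. This proves the upper bound.

**Step 3: construction.** Fix integers $p\ge1$ and $m=L-p-1\ge1$, and a number $\beta\in(1/2,1)$. Put
$$n_k=\lceil N^{1-\beta^k}\rceil\ \ (0\le k\le p),\qquad h=\sqrt{n_p},\qquad\rho=\sqrt{\frac2{m(m+1)}},\qquad b=\Big\lceil\frac2\pi\rho\sqrt N\Big\rceil .$$
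For large $N$, we build an order in three stages, starting from the last movers.

1. Take groups $F_1,\dots,F_p$ of sizes $n_1,\dots,n_p$. The successors of each member of $F_k$ are the members of $F_1\cup\dots\cup F_{k-1}$.
2. For each $k=1,\dots,p$ and each integer $l$ with $1\le l\le n_k/h$, add $b$ followers. Their successors are the members of $F_1\cup\dots\cup F_{k-1}$ and $l^2$ members of $F_k$. This is possible because $l^2\le n_k^2/n_p\le n_k$.
3. Add $m$ groups one after another, the $i$-th of size $(i\rho^2+o(1))N$. Each member of a group precedes everyone introduced before that group.

The first two stages use $O(n_p+h\sqrt N)=o(N)$ followers, and $\sum_{i=1}^mi\rho^2=1$. So the sizes in the third stage can be chosen to make the total exactly $N$. The relation is transitive. The followers of the second stage form an antichain, so the height is at most $p+1+m=L$.

**Step 4: evaluation.** Fix $\tau\in(\beta^p,1)$, so that $\omega\to\infty$ and $\omega=o(h)$. Put
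$$X_0=\omega,\qquad R_k=n_k/X_{k-1},\qquad X_k=X_{k-1}+R_k .$$
The group $F_k$ contributes $R_k$ to $Y$. Since $X_k\ge\sqrt{n_k}$ for $0\le k\le p$, and $\beta>1/2$,
$$R_k\le n_k/\sqrt{n_{k-1}}=o(\sqrt N).$$

A follower of the second stage with indices $(k,l)$ has $r_j=X_{k-1}/(X_{k-1}^2+l^2)$. This decreases in $l$ and is at most $1/\omega$. Comparison with an integral shows that the second stage contributes
$$b\sum_{k=1}^p\Big(\arctan\frac{R_k}h+O(1/\omega)\Big). \tag{21}$$

We claim that, apart from finitely many $\tau$, exactly one ratio $R_k/h$ tends to $\infty$ and the others tend to $0$. By induction, $X_k=N^{\phi_k(\tau)+o(1)}$, where
$$\phi_0=(1-\tau)/2,\qquad\phi_k=\max\big(\phi_{k-1},\,1-\beta^k-\phi_{k-1}\big).$$
Each $\phi_k$ has finitely many linear pieces, with slopes $\pm1/2$. Hence the limiting exponent of $R_k/h$ vanishes for only finitely many $\tau$. For all other $\tau$, each ratio tends to $0$ or to $\infty$.

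At least one ratio tends to $\infty$, because $\omega+\sum_kR_k=X_p\ge h$ and $\omega=o(h)$. If $R_k/h\to\infty$ and $k'>k$, then $X_{k'-1}\ge R_k$, so $R_{k'}/h\le h/R_k\to0$. This proves the claim.

Thus (21) is $(\rho+o(1))\sqrt N$ for almost every $\tau\in(\beta^p,1)$. By induction on $i$, each member of the $i$-th group of the third stage has $r_j\sim1/(i\rho\sqrt N)$. Each of these groups therefore adds another $(\rho+o(1))\sqrt N$. Hence
$$Y\sim(m+1)\rho\sqrt N,\qquad\frac{\sqrt{2N}}Y\to\sqrt{\frac m{m+1}}=\sqrt{1-\frac1{L-p}} .$$
Fatou's lemma gives $\liminf\Theta\ge(1-\beta^p)\sqrt{1-1/(L-p)}$. Letting $\beta\downarrow1/2$ and maximizing over $p$ completes the proof. ∎

**Remark 2.** If the $o(N)$ followers of the second stage are deleted, a tiered order with $L-1$ tiers remains. By Theorem 3, its index tends to $0$. So the whole logarithmic term depends on a vanishing fraction of the crowd.

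**Corollary 1.** *Let (H1)–(H2) hold, and let $N\to\infty$.*

*(i) Uniformly over orders of height at most two, and over tiered orders with a bounded number of tiers, $J^*(P)=\bar J+O(\varepsilon)$.*

*(ii) If $\kappa<0$, then $\min_PJ^*(P)=\bar J+\kappa\ell+O(\varepsilon)$, and the single chain is optimal up to $O(\varepsilon)$. For fixed $L$, the minimum over orders of height at most $L$ is $\bar J+\kappa(\theta_L+o(1))\ell$.*

*(iii) If $\kappa>0$, the same formulas give the corresponding maxima, and simultaneous play is optimal up to $O(\varepsilon)$.*

*Proof.* Combine Theorem 1 with $0<\Theta<1$, Theorem 2 for $W=1$, and Theorems 3 and 4. Note that $\ell/\ln N=O(\varepsilon)$. ∎

### 5.4 An equally cheap leader

The numerical part of [1] compares the cases in which exactly one of the two players is cheap. We now make both sides cheap and let them act through the same channel.

**Theorem 5.** *Let (H1)–(H2) hold with $B_{\rm u}=B_{\rm v}$. Replace the leader's functional by*
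$$\frac12\int\big(z^TD_{\rm u}z+\varepsilon^2|u|^2+\alpha\varepsilon^2|v|^2\big),\qquad\alpha\ge0 .$$
*Let $\mathcal Z$ be the set of $z\in L^2$ with $\dot z_1=A_1z_1+A_2z_2$, $z_1(0)=z_{01}$. As $N\to\infty$, the equilibrium trajectory converges in $L^2$ to the minimizer over $\mathcal Z$ of*

*(i) $\int z^TD_{\rm v}z$, if $P$ is an antichain;*

*(ii) $\int z^T\big(D_{\rm u}+2W(1+\alpha)D_{\rm v}\big)z$, if $P=P_{N,W}$ with $W$ fixed.*

*Proof.* The followers' response is unchanged and the leader's functional is still strongly convex, so the equilibrium exists and is unique. Now $f^u=f^0+Tu$, the function $\bar z=\bar z^u$ does not depend on $u$, and $\mathcal Z=\bar z+E\mathcal H$.

For each $\omega>0$ we have $\varepsilon^2Y(\omega)^2\to w$. Here $w=\infty$ in case (i), because $Y=\omega+N/\omega$. In case (ii), $w=2W$ by (17) and (18). By (4), we must show that the equilibrium function $y^*$ converges to the unique minimizer $y^\circ$ of
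$$\Phi(y)=\frac12\int(\bar z+Ey)^TD_{\rm u}(\bar z+Ey)+\frac{(1+\alpha)w}2\,[y,y],$$
with the convention $\infty\cdot0=0$. We use the standard Γ-convergence scheme.

Choose orthonormal bases $(\varphi_i)$ of $L^2$ and $(\xi_i)$ of $\mathcal H$ with $T\varphi_i=\omega_i^{-1}\xi_i$. In the rest of this proof, the subscript $i$ denotes coordinates in these bases. The relations $y=\Psi f^u=f^u+Tv$ become
$$u_i=Y(\omega_i)y_i-\omega_if^0_i,\qquad v_i=-\big(Y(\omega_i)-\omega_i\big)y_i . \tag{22}$$
By (10), they imply
$$|y_i|\le|f_i^0|+\varepsilon|u_i| . \tag{23}$$

Let $\tilde y$ have finitely many nonzero coordinates, with $\tilde y=0$ in case (i). Play $u=\sum_iY(\omega_i)\tilde y_i\varphi_i$. Then $y=\tilde y+\Psi f^0$, and by (22) and Lemma 3 the leader's cost tends to $\Phi(\tilde y)$. Hence the upper limit of the leader's value is at most $\Phi(y^\circ)$.

In particular, $\varepsilon u^*$ is bounded, and by (23) so is $y^*$. Let $y$ be the weak limit of $y^*$ along a subsequence. In case (i), (22) forces $y=0$. In case (ii), it gives $\varepsilon u_i^*\to\sqrt w\,y_i$ and $\varepsilon v_i^*\to-\sqrt w\,y_i$. Lower semicontinuity of the three terms of the cost shows that the lower limit of the value is at least $\Phi(y)$.

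Therefore $y=y^\circ$, and each of the three terms converges to its lower bound. So $\varepsilon u^*$ converges strongly, with limit $0$ in case (i). By (23), the tails of $y^*$ are then uniformly small, and $y^*\to y^\circ$ strongly. ∎

Thus simultaneous followers impose their own optimum $\bar z$ on an equally cheap leader. Against $W$ chains, the leader obtains a Pareto compromise with explicit weights. Since the gradient of $\Phi$ at $0$ is $\mu^0$, the two limits differ whenever $\mu^0\neq0$.

## 6 Example

In the supply chain of [1], the badwill levels of a national brand and a store brand satisfy
$$\dot B_{\rm NB}=a_1B_{\rm NB}-b_1u+c_1v,\qquad\dot B_{\rm SB}=a_2B_{\rm SB}+b_2u-c_2v .$$
The manufacturer's running cost is $k_MB_{\rm NB}^2+u^2$. We replace the cheap retailer by $N$ retailers with running costs $k_RB_{\rm SB}^2+v_j^2$.

The variables $z_1=B_{\rm NB}+(c_1/c_2)B_{\rm SB}$ and $z_2=-B_{\rm SB}/c_2$ give (H2), with
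$$A_1=a_1,\quad A_2=c_1(a_1-a_2),\quad B_1=c_1b_2/c_2-b_1,\quad D_1=0,\quad D_2=k_Rc_2^2 .$$
By (5) and Remark 1, $\bar z_2=0$ and $\lambda_{\rm u}=\Pi\bar z_1$, where
$$-\dot\Pi=2a_1\Pi-B_1^2\Pi^2+k_M,\qquad\Pi(t_f)=0.$$
With $\gamma=(a_1^2+k_MB_1^2)^{1/2}$, we obtain
$$\Pi(0)=\frac{k_M}{\gamma\coth(\gamma t_f)-a_1},\qquad\kappa=\frac{c_1\big(k_M+(a_1-a_2)\Pi(0)\big)}{c_2\sqrt{k_R}}\,z_{01}z_{02}.$$

The parameters used in [1] are $a_1=0.1$, $a_2=0.2$, $b_1=0.5$, $b_2=0.4$, $c_1=0.2$, $c_2=0.6$, $k_M=1$, $k_R=5$ and $t_f=2$. They give $\Pi(0)\approx2.03$ and
$$\kappa\approx-0.198\,B_{\rm SB}(0)\big(B_{\rm NB}(0)+\tfrac13B_{\rm SB}(0)\big).$$
This is negative for positive initial badwill levels, so Corollary 1(ii) applies. For large $N$, the manufacturer gains $|\kappa|\ell+O(\varepsilon)$ if the retailers commit one after another instead of simultaneously. In the limit, the best order of height three delivers about $35\%$ of this gain, and the best order of height four about $53\%$. Any fixed number of complete tiers delivers a vanishing fraction of it.

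## 7 Conclusions

The cheap follower of an open-loop Stackelberg game was split into $\varepsilon^{-2}$ identical followers who move in a partial order. Under (H1)–(H2), the equilibrium is unique, and the order enters the leader's value, up to $O(\varepsilon)$, only through the index $\Theta$. The extremal limits of this index were found for each height and each width, and the threshold number of complete tiers was located. For an equally cheap leader acting through the followers' channel, with scalar control weights, the limit trajectory was computed for simultaneous followers and for parallel chains.

The following issues remain open: (a) the rate of convergence in Theorem 4; (b) the term of order $\varepsilon$, which matters for the comparison of orders when $\kappa=0$; (c) followers with different input matrices or state costs; (d) feedback strategies.

## References

1. V. Y. Glizer, V. Turetsky, Suboptimal open-loop solution of a Stackelberg linear-quadratic differential game with cheap control of a follower: analytical/numerical study. arXiv:2512.09476 (2025).
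2. V. Y. Glizer, V. Turetsky, One class of Stackelberg linear-quadratic differential games with cheap control of a leader: asymptotic analysis of an open-loop solution. *Axioms* 13 (2024).
3. H. Kwakernaak, R. Sivan, The maximally achievable accuracy of linear optimal regulators and linear optimal filters. *IEEE Trans. Automat. Control* 17 (1972), 79–86.
4. R. E. O'Malley, A. Jameson, Singular perturbations and singular arcs, Part I. *IEEE Trans. Automat. Control* 20 (1975), 218–226.
5. J. Medanić, D. Radojević, Multilevel Stackelberg strategies in linear-quadratic systems. *J. Optim. Theory Appl.* 24 (1978), 485–497.
6. T. Başar, G. J. Olsder, *Dynamic Noncooperative Game Theory*, 2nd ed. SIAM, 1999.
7. A. Bensoussan, Z. Huang, S. Wang, S. C. P. Yam, On convergence rates of general $N$-player Stackelberg games to their mean field limits. arXiv:2510.02380 (2025).
8. H. Khan et al., Efficiently solving mixed-hierarchy games with quasi-policy approximations. arXiv:2602.01568 (2026).
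9. T. Hinnosaar, Price setting on a network. arXiv:1904.06757 (2019).
10. T. Hinnosaar, Optimal sequential contests. *Theoretical Economics* 19 (2024), 207–244.
11. D. Jekel, W. Liu, An operad of non-commutative independences defined by trees. *Dissertationes Math.* 553 (2020).
12. D. Jekel, L. Oussi, J. Wysoczański, General limit theorems for mixtures of free, monotone, and boolean independence. arXiv:2407.02276 (2024).
13. R. P. Dilworth, A decomposition theorem for partially ordered sets. *Ann. of Math.* 51 (1950), 161–166.
14. T. S. Motzkin, E. G. Straus, Maxima for graphs and a new proof of a theorem of Turán. *Canad. J. Math.* 17 (1965), 533–540.
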